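# Estimation and Policy Choice from One Adaptive Experiment

Claude

*Autonomous unpublished manuscript*

**Abstract**

An experiment can be designed to estimate the outcomes of all treatments, or to choose the best one. We ask how well one design can do both. We use the model of Kasy and Sautmann, with binary outcomes, a fixed number $k\ge3$ of equally costly treatments, a uniform prior, and $M\to\infty$ units. A single design can be asymptotically Bayes optimal for both mean squared error and policy regret, and we find the exact tradeoff that remains. Suppose regret may exceed its minimum by a fraction $\varepsilon$, where $M^{-1/2+\delta}\le\varepsilon\le M^{-\delta}$ for some $\delta>0$. Then the smallest possible relative excess in mean squared error is $(K+o(1))/\sqrt{M\varepsilon}$, with $K$ determined by a Brownian stopping problem. The best joint guarantee is therefore of order $M^{-1/3}$. With a fixed number $T\ge2$ of waves of predetermined size, it is of order $M^{-(2^{T-1}-1)/(3\cdot2^{T-1}-1)}$, up to a logarithmic factor.

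Keywords: Experimental design, policy choice, Neyman allocation, optimal stopping

# 1 Introduction

Field experiments often have two audiences. Consider an employment agency that tests five job search programs with a team of researchers. The agency wants to know which program to adopt. The researchers want precise estimates for all five. There is one sample, and they have to agree on how to assign it.

Kasy and Sautmann (2019, Section 2.4) formalize these goals as two Bayesian decision problems, and argue that they call for different designs. Estimation requires a substantial share of the sample in every treatment arm. Policy choice requires concentrating on the leading treatments, and for this purpose they propose modified Thompson sampling, later renamed exploration sampling. We ask how far a design for policy choice can be improved as a tool for estimation. Throughout we use their two Bayes risks and their default uniform prior, with equal costs and a fixed number $k\ge3$ of treatments.

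The room for improvement is large. Any design with the limiting assignment shares of modified Thompson sampling has a Bayes mean squared error that exceeds the minimum by an unbounded factor. Yet there is a design whose two Bayes risks are both within a factor $1+o(1)$ of their separate minima.

Our main result is a lower bound that says where this improvement ends, together with a design that attains it. Let $\varepsilon_R$ and $\varepsilon_V$ be the fractions by which regret and mean squared error exceed their minima in a sample of size $M$. For $M^{-1/2+\delta}\le\varepsilon_R\le M^{-\delta}$, the efficient frontier is
$$M\cdot\varepsilon_R\cdot\varepsilon_V^2=K^2+o(1).$$
The bound covers all adaptive designs, including those obtained by dynamic programming.

We also determine what is lost when the experiment has a few waves of predetermined size. Up to a logarithmic factor, the smallest value of $\max(\varepsilon_R,\varepsilon_V)$ is $M^{-1/5}$ with two waves, $M^{-3/11}$ with three, and $M^{-7/23}$ with four. The schedule that attains these rates has a small first wave, a second wave with almost the whole sample, and then rapidly shrinking waves.

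Each objective has been studied on its own. For estimation, the optimal shares go back to Neyman (1934), and they can be learned adaptively (Carpentier and Munos, 2011). For policy choice, the closest work is Komiyama et al. (2021). They show that Bayes regret is of order $1/M$ and arises from near ties between the top two treatments. Their two-stage design is optimal within a factor of 4.8, and our design adopts its idea of screening before a final comparison. Exact first-order constants are studied by Kato (2025), and we claim no novelty for them. Russo (2016) and Ariu et al. (2021) analyze assignment shares at a fixed parameter value.

A second literature weighs the outcomes of participants against either policy choice (Bubeck et al., 2011; Zhong et al., 2021; Qin and Russo, 2024) or estimation (Erraqabi et al., 2017; Simchi-Levi and Wang, 2023; Lin et al., 2026). Horn and Sloman (2022) compare algorithms on several objectives by simulation. We know of no earlier characterization of the frontier between the Bayes risks of estimation and policy choice.

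Several of our tools are borrowed. Ending a comparison once its result is unlikely to change is stochastic curtailment (Lan et al., 1982). It is cheap because small amounts of information have little value (Radner and Stiglitz, 1984), a non-convexity that Kasy and Sautmann also observe. The time change in our lower bound follows Chernoff (1972). Our recursion for wave sizes resembles that of Perchet et al. (2016), but it counts the units that remain.

Section 2 sets up the problem and Section 3 describes the design. Section 4 states the main results, and Section 5 concludes. Proofs are in the Appendix.

# 2 Two objectives for one experiment

## 2.1 Setup

**Treatments and outcomes.** There are $k\ge3$ treatments of equal cost. Given $\theta$, outcomes are independent, and a unit assigned to treatment $d$ succeeds with probability $\theta_d$. The prior for $\theta$ is uniform on $[0,1]^k$. We write $\sigma_d=\sqrt{\theta_d(1-\theta_d)}$. All limits are for $M\to\infty$ with $k$ fixed.

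**Designs.** A design assigns $M$ units one at a time, using past outcomes and a randomization device. It may depend on $M$. A $T$-wave design has predetermined cumulative sample sizes $0=M_0\le M_1\le\dots\le M_T=M$, and its assignments use only outcomes from earlier waves. Let $m_d$ be the final number of units in treatment $d$.

**Bayes risks.** Let $\hat\theta_d$ be the final posterior mean, and let the policy $d^*$ maximize it. The two risks are
$$V=\sum_dE[(\hat\theta_d-\theta_d)^2],\qquad R=E[\max_d\theta_d-\theta_{d^*}],$$
where expectations include the prior. Let $V^*$ and $R^*$ be their separate infima over all designs, and put
$$\varepsilon_V=V/V^*-1,\qquad\varepsilon_R=R/R^*-1.$$

## 2.2 Benchmarks

Define
$$C_V=E\Big[\Big(\sum_d\sigma_d\Big)^2\Big]=\frac k6+\frac{k(k-1)\pi^2}{64},\qquad C_R=\frac{k-1}{k+1}.$$

For modified Thompson sampling with fixed wave size, and for almost every $\theta$, the assignment shares converge almost surely (Ariu et al., 2021, Theorem 4.1). The limit $\bar q(\theta)$ is the allocation of Russo (2016). It gives the share $1/2$ to the best treatment, whose mean is $\theta_{(1)}$. Across the other treatments it equalizes
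$$\min_y\big[\tfrac12\mathrm{kl}(\theta_{(1)},y)+\bar q_d\,\mathrm{kl}(\theta_d,y)\big],\tag{2.1}$$
where $\mathrm{kl}$ is the Bernoulli divergence.

**Proposition 1** *Consider the setting of Section 2.1.*

1. *$MV^*=C_V+O(M^{-1/2})$ and $MR^*=C_R+O(M^{-1/2}\log^5M)$.*
2. *If the assignment shares of a sequence of designs converge in probability to $\bar q(\theta)$ for almost every $\theta$, then $\varepsilon_V\to\infty$.*

# 3 A curtailed design

## 3.1 Near ties

Let $i<j$ be the labels of the two best treatments, and call the others *outsiders*. Write $\theta_i=\mu+h$ and $\theta_j=\mu-h$. Let $\xi$ collect the labels $i,j$, the midpoint $\mu$, and the outsiders' means. Let $\nu$ be Lebesgue measure on the set where all outsiders' means lie below $\mu\in(0,1)$, summed over pairs $i<j$. The prior is then $2\,dh\,\nu(d\xi)$ on
$$|h|<H(\xi)=\min\Big(1-\mu,\ \mu-\max_{d\ne i,j}\theta_d\Big).$$
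Put
$$\sigma=\sqrt{\mu(1-\mu)},\qquad\beta=\sum_{d\ne i,j}\sigma_d.$$
Direct calculation gives, for a constant $C$,
$$\int2\sigma^2d\nu=C_R,\qquad\int\sigma^{-1}d\nu<\infty,\qquad\nu(H<y)\le Cy,\qquad H\le2\sigma^2.\tag{3.1}$$

## 3.2 A stopping problem

Let $\varphi_s$ be the $N(0,s)$ density and $Z$ a standard normal variable. Define
$$\ell(y,s)=\tfrac12\big(E|y+\sqrt sZ|-|y|\big)=\tfrac12\int_0^s\varphi_r(y)\,dr.$$
This is the loss from deciding between two treatments when the estimated difference is $y$ and a revision of variance $s$ is still to come. Note that $\int\ell(y,s)\,dy=s/2$.

Let $W$ be a standard Brownian motion that starts at $y$ under $E_y$. Taking the infimum over stopping times $\rho<S$, set
$$\gamma(S)=\int_{\mathbb R}\inf_\rho E_y\Big[\ell(W_\rho,S-\rho)+\frac1{S-\rho}-\frac1S\Big]dy,\qquad\gamma=\lim_{S\to\infty}\gamma(S).$$
The term $1/(S-\rho)$ stands for the variance of estimates based on the units left over. We show in the Appendix that the limit exists and that $0<\gamma<\infty$. The constants in our main result are
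$$G=\gamma\int(2\sigma\beta)^{4/3}d\nu,\qquad K=\frac{2(G/3)^{3/2}}{C_V\sqrt{C_R}}.\tag{3.2}$$

A *grid rule* inspects $W$ at finitely many values of the remaining time in $(0,S]$, starting with $S$. It continues while $W$ lies in a continuation set. Each such set is a symmetric finite union of bounded intervals, and the last one is empty. The two costs of a grid rule are
$$\Gamma_R=\int E_y\,\ell(W_\rho,S-\rho)\,dy,\qquad\Gamma_V=\int E_y\Big[\frac1{S-\rho}-\frac1S\Big]dy.$$

## 3.3 The assignment algorithm

The design has a scale $u$, which governs how many units are reserved for estimation in a close race. It also uses constants $\eta\in(0,1)$ and $S\ge1$, and a grid rule with horizon $S$. Write $L=\log M$.

1. **Pilot.** Assign $n_p=\lceil\sqrt M\rceil$ units to each treatment. Let $\hat p_d$ be the posterior mean from these units, and put $\hat\sigma_d=\sqrt{\hat p_d(1-\hat p_d)}$.

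2. **Screening.** In rounds $m=1,\dots,\lfloor M/(4k)\rfloor$, assign one new unit to each treatment. Stop when the highest sample mean of this step exceeds the third highest by more than $4L/\sqrt m$, and keep the two leaders. If this never happens, choose the leader and go to step 4.

3. **Duel.** Let $\bar n$ be half the number of unused units, rounded down. In each round, assign one new unit to each of the two treatments. Let $D_n$ be the difference in their successes after $n$ rounds.

   Let $\hat\sigma$ be the pilot estimate $\hat\sigma_d$ for one of the two, and $\hat\beta$ the sum of $\hat\sigma_d$ over the other $k-2$ treatments. Let $\hat a$ be the point of $[\eta,1/\eta]$ closest to $(\hat\beta^2/(2\hat\sigma))^{2/3}$. *Checkpoint $s$* occurs when $r(s)=\lceil s\hat au/2\rceil$ of the $\bar n$ rounds remain. End the duel at the first of the following.
   - *Early stop:* a round $1\le n\le\bar n/2$ with $|D_n|\ge L\sqrt n$.
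   - *Outer stop:* a checkpoint $s\in\{2S,4S,8S,\dots\}$ with $r(s)<\bar n/2$ and $|D|>s^{3/4}\sqrt{\hat au}$.
   - *Inner stop:* a checkpoint of the grid rule at which $D/(\hat\sigma\sqrt{\hat au})$ is outside the continuation set.

   Choose the leader of the duel, breaking ties with a coin.

4. **Estimation.** Divide the unused units in proportion to $\hat\sigma_d$, rounding down and assigning leftovers arbitrarily. After an outer or inner stop, divide them among the $k-2$ treatments outside the duel. Otherwise divide them among all $k$.

Replacing the chosen treatment by $d^*$ can only lower $R$, so it suffices to analyze the choice made above.

# 4 Analysis of the tradeoff

**Preview.** Almost all Bayes regret comes from parameters where the top two treatments differ by about $M^{-1/2}$. When they differ by much more, the policy question is settled quickly and most units can be used for estimation.

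In a near tie, reserving $u$ units for the outsiders raises regret by a fraction of order $u/M$. If the outsiders receive only these units, mean squared error rises by a factor of order $M/u$. But the duel needs to last that long only if the lead is of order $\sqrt u$ when $u$ units remain. This event has prior probability of order $\sqrt u/M$. Hence $\varepsilon_R$ is of order $u/M$ and $\varepsilon_V$ is of order $u^{-1/2}$.

## 4.1 The efficient frontier

**Proposition 2** *Consider the setting of Section 2.1. Fix $\delta>0$, and let $\varepsilon=\varepsilon_M$ satisfy $M^{-1/2+\delta}\le\varepsilon\le M^{-\delta}$. With $K\in(0,\infty)$ as in (3.2), and infima taken over all designs,*
$$\inf\{\varepsilon_V:\ \varepsilon_R\le\varepsilon\}=\frac{K+o(1)}{\sqrt{M\varepsilon}}.$$
*In particular, $\inf\max(\varepsilon_R,\varepsilon_V)=(K^{2/3}+o(1))\,M^{-1/3}$.*

For the lower bound we reveal $\xi$ to the experimenter. An observation from either of the top two treatments then carries the same information about $h$, to first order. Every design becomes a stopping rule for a Brownian motion, and its two excess risks become the two costs of Section 3.2. For the upper bound we use an exact formula that expresses the regret of a duel through the visits of $D_n$ to zero.

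## 4.2 Experiments with few waves

For $T\ge2$, define
$$b_T=\frac12+\frac1{2^{T-1}-1},\qquad\alpha_T=\frac1{2(1+b_T)}=\frac{2^{T-1}-1}{3\cdot2^{T-1}-1}.$$

**Proposition 3** *Consider the setting of Section 2.1 and fix $T\ge2$. The following hold for some constants $c,C>0$ and all large $M$.*

1. *For $\varepsilon$ as in Proposition 2, every $T$-wave design with $\varepsilon_R\le\varepsilon$ has $\varepsilon_V\ge cM^{-1/2}\varepsilon^{-b_T}$.*
2. *Taking the infimum over $T$-wave designs, including their predetermined wave sizes,*
$$cM^{-\alpha_T}\le\inf\max(\varepsilon_R,\varepsilon_V)\le CM^{-\alpha_T}\log M.$$

The first wave must be small, since it cannot target the top two treatments. After any wave, a design with low regret must usually give almost all of the next wave to a close race. Estimation then depends on the units that come later. This limits how fast the remaining sample can shrink.

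# 5 Conclusion

Under the Bayes risks studied here, an experiment for policy choice can deliver asymptotically efficient estimates for every treatment. The remaining conflict between the objectives is of order $M^{-1/3}$, and it is decided near the end of a close race.

These results concern averages over the prior in large samples. They do not give optimal error exponents at a fixed $\theta$, and our thresholds are not tuned for small samples. We have no closed form for $\gamma$.

# A Appendix: Proofs

Throughout, $M$ is large. The constants $c,C>0$ may change from line to line and do not depend on $M$, $\xi$ or $h$. In lower bounds they do not depend on the design. A quantity is *negligible* if it is $O(M^{-p})$ for every $p$.

A sequence $u$ is *admissible* if $M^{1/2+\delta}\le u\le M^{1-\delta}$ for some $\delta>0$. We will show that for admissible $u$, the infimum over designs of
$$\mathcal L_u=\frac{M^2}u\Big(R-\frac{C_R}M\Big)+\sqrt u\,M\Big(V-\frac{C_V}M\Big)$$
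converges to $G$.

## A.1 Preliminaries

**Lemma 1** *For every design,*
$$V=E\sum_d\frac{\sigma_d^2}{m_d+2}=\frac{C_V}{M+2k}+E[\mathcal E],\qquad\mathcal E:=\sum_d\frac{\sigma_d^2}{m_d+2}-\frac{(\sum_d\sigma_d)^2}{M+2k}.$$
*If the top two treatments receive $N$ units in total, then*
$$\mathcal E\ge\Big(\frac{\beta^2}{M-N+2k}-\frac{k^2}{4M}\Big)_+.\tag{A.1}$$
*For a set $I$ of treatments, the pilot quantity $\Psi_I=(\sum_I\hat\sigma_d)(\sum_I\sigma_d^2/\hat\sigma_d)$ satisfies*
$$\Psi_I\ge\Big(\sum_I\sigma_d\Big)^2,\qquad E[\Psi_I\mid\theta]\le\Big(1+\frac1{n_p}\Big)\Big(\sum_I\sqrt{\sigma_d^2+1/n_p}\Big)^2.\tag{A.2}$$

**Proof:** Under any design, the posterior of $\theta_d$ is a Beta distribution whose parameters sum to $m_d+2$. Its variance equals $E[\sigma_d^2\mid\text{data}]/(m_d+2)$, which gives the identity. Cauchy–Schwarz gives (A.1) and the first part of (A.2).

Binomial calculations give $E[\hat\sigma_d^2\mid\theta]\le\sigma_d^2+1/n_p$ and $E[\hat\sigma_d^{-2}\mid\theta]\le(1+1/n_p)\sigma_d^{-2}$. The second part of (A.2) follows by Jensen's inequality and independence across $d$. □

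We call $\sum_d\sigma_d^2/(m_d+2)$ the *estimation loss*. If step 4 divides $n$ units among $I$, the treatments in $I$ contribute at most $\Psi_I/n$ to it. Since $E[1/\sigma_d]<\infty$, (A.2) gives
$$E\,\Psi_{\{1,\dots,k\}}\le C_V+O(M^{-1/2}).\tag{A.3}$$

**Lemma 2** *The function $\gamma(S)$ is nondecreasing, with $\gamma(1)>0$ and $\gamma(S)\le S/2$. There are grid rules with $\Gamma_R+\Gamma_V$ arbitrarily close to $\gamma(S)$. If the two costs have weights $A_1,A_2>0$, the value of the stopping problem is*
$$A_1^{1/3}A_2^{2/3}\,\gamma\big(S(A_1/A_2)^{2/3}\big).\tag{A.4}$$

**Proof:** Stopping at once costs $S/2$. For $S=1$, the cost of stopping is bounded away from zero on $\{|W_\rho|\le2\}$. From $|y|\le1$ the path stays in $[-2,2]$ with probability at least $c$, so $\gamma(1)>0$.

Let $S'>S$, and delay a rule for horizon $S'$ so that it never stops before time $S'-S$. The process $\ell(W_t,S'-t)$ is a bounded supermartingale, so the first cost does not rise. Neither does the second, once $1/S'$ is replaced by $1/S$. Lebesgue measure is invariant for $W$, so $\gamma(S)\le\gamma(S')$.

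Any stopping time can be truncated below $S$ and rounded up to a fine dyadic grid, with an arbitrarily small increase in cost. Hence the values on these grids decrease pointwise to the unrestricted value. They are dominated by $\ell(y,S)$, so their integrals converge. Backward induction on a grid gives symmetric continuation sets. These are bounded, because continuing has a positive cost and $\ell(y,s)\to0$ as $|y|\to\infty$. Approximating them in Lebesgue measure by finite unions of intervals changes the cost arbitrarily little, by invariance.

Finally, multiplying time by $a$ and space by $\sqrt a$ multiplies the two costs by $a$ and $a^{-1/2}$. The choice $a=(A_2/A_1)^{2/3}$ gives (A.4). □

## A.2 The lower bound

Fix any design. Let $R(\xi)$ and $V(\xi)$ be the integrals, against $2\,dh$ on $|h|<H$, of expected regret and of $E[\mathcal E\mid\xi,h]$. Then
$$R=\int R(\xi)\,d\nu,\qquad V=\frac{C_V}{M+2k}+\int V(\xi)\,d\nu.$$

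**Lemma 3** *Every design has $R\ge C_R/M-CL^5M^{-3/2}$. For admissible $u$, every sequence of designs has $\liminf\mathcal L_u\ge G$, where for now $G=\infty$ is allowed.*

**Proof:** Put
$$z_0=L/\sqrt M,\qquad w=L^2\sqrt M/\sigma,\qquad\bar M=M+2w.$$
Fix $\xi$ with $H\ge z_0$. By (3.1), $w=o(M)$ and $z_0/\sigma\to0$, uniformly in such $\xi$. Write $h=\sigma z$.

**1. The experiment can be embedded in a Brownian motion.** Under $Q_z$, let $W$ be a Brownian motion from $0$ with drift $z$. Let its filtration $\mathcal F$ contain, at time zero, the randomization device and the outsiders' outcome sequences. These are independent of $W$.

When the design requests its $n$th observation from $\{i,j\}$, let $\chi_n=1$ if it requests $i$ and $\chi_n=-1$ otherwise. Run $W$ from time $\tau_{n-1}$, where $\tau_0=0$, until its increment reaches $\chi_n(1-\mu)/\sigma$ or $-\chi_n\mu/\sigma$. Call this time $\tau_n$ and the increment $X_n$. Report a success in the first case. After the design's $N$ requests, continue with fictitious requests for $i$ up to $n=M$. Then $\tau_N$ is a stopping time.

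Define $P_z$ on $\mathcal F_{\tau_M}$ by the density $\Lambda=\prod_{n\le M}(1+zX_n)$ with respect to $Q_0$. Under $P_z$ the success probabilities are $\mu\pm\sigma z$. So $P_z$ describes the actual experiment at $(\xi,h)$.

**2. The laws $P_z$ and $Q_z$ are close for $|z|\le z_0$.** Under $Q_0$, conditionally on the past, $X_n$ has mean $0$, variance $1$ and $|X_n|\le1/\sigma$. The duration $\zeta_n=\tau_n-\tau_{n-1}$ has mean $1$. The mean exit time from any point of the interval is at most $1/(4\sigma^2)$. The Markov property therefore gives $E\zeta_n^p\le p!\,(4\sigma^2)^{1-p}$.

Thus $Y_n=X_n^2-\zeta_n$ has conditional mean $0$ and second moment at most $2/\sigma^2$. Under $P_z$ each step has conditional density $1+zX_n\le3/2$. So $Y_n$ has conditional mean at most $\sqrt2|z|/\sigma$ in absolute value, and second moment at most $3/\sigma^2$. Also $E_{P_z}|X_n|^3\le3/(2\sigma)$.

The density of $Q_z$ on $\mathcal F_{\tau_M}$ is $\Lambda'=\exp(zW_{\tau_M}-z^2\tau_M/2)$, and
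$$\log(\Lambda/\Lambda')=-\frac{z^2}2\sum_nY_n+O\Big(|z|^3\sum_n|X_n|^3\Big).$$
The total variation distance is at most $E_{P_z}|\log(\Lambda/\Lambda')|\le C(z^2\sqrt M+|z|^3M)/\sigma$.

Next let $\Omega=\{\tau_n\le n+w\text{ for all }n\le M\}$. Under $Q_0$, the moment bound gives $Ee^{\lambda(\zeta_n-1)}\le e^{\lambda^2/(2\sigma^2)}$ conditionally on the past, for $0\le\lambda\le2\sigma^2$. The maximal inequality with $\lambda=\sigma^2w/M$ gives $Q_0(\Omega^c)\le e^{-L^4/2}$. Since $E_{Q_0}\Lambda^2=(1+z^2)^M\le e^{L^2}$, the probability $P_z(\Omega^c)$ is negligible too. Altogether,
$$\|P_z-Q_z\|_{TV}+P_z(\Omega^c)+Q_z(\Omega^c)\le\omega:=\frac{CL^3}{\sigma\sqrt M}.\tag{A.5}$$

**3. Regret is bounded below by the first stopping cost.** Let $Q=\int_{\mathbb R}Q_z\,dz$. For real $n>0$, put
$$\hat z_n=W_n/n,\qquad s(n)=1/n-1/\bar M.$$
Under the $\sigma$-finite measure $Q$, the law of $\hat z_n$ is Lebesgue measure, and $z$ given $\mathcal F_n$ is $N(\hat z_n,1/n)$. From any positive time onward, $\hat z$ is therefore a Brownian motion in the clock $-1/n$, with remaining time $s(n)$.

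Fix $n_0\in[3M/4,M]$. We define a stopping time $\rho$ and a guess for the sign of $z$.

- If $|\hat z_{n_0}|>z_0/2$, set $\rho=n_0$ and guess the sign of $\hat z_{n_0}$.
- Otherwise set $\rho=\max\{n_0,\min(\tau_N,M+w)\}$. Guess "positive" exactly when $\tau_N\le M+w$ and $d^*=i$.

Say that the design *errs* if $z>0$ and $d^*\ne i$, or if $z<0$ and $d^*=i$. An error costs at least $2\sigma|z|$. For $|z|\le z_0$, (A.5) and a Gaussian tail bound give $Q_z(\text{wrong guess})\le P_z(\text{error})+C\omega$. For $|z|>z_0$, the probability of a wrong guess or of $\rho>n_0$ is at most $e^{-n_0z^2/8}$. Hence
$$R(\xi)\ge4\sigma^2\int_{\mathbb R}|z|\,Q_z(\text{wrong guess})\,dz-CL^5M^{-3/2}.$$
Given $\mathcal F_\rho$, the expected loss of any guess is at least
$$\ell(\hat z_\rho,1/\rho)=\ell(\hat z_\rho,s(\rho))+E[\ell(\hat z_{\bar M},1/\bar M)\mid\mathcal F_\rho].$$
The last term integrates to $1/(2\bar M)$. Therefore
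$$R(\xi)\ge\frac{2\sigma^2}M+4\sigma^2\int\ell(\hat z_\rho,s(\rho))\,dQ-CL^5M^{-3/2}.\tag{A.6}$$
By (3.1), omitting $\{H<z_0\}$ reduces the integral of $2\sigma^2/M$ by $O(LM^{-3/2})$. This proves the first claim.

**4. Estimation error is bounded below by the second stopping cost.** Let
$$f=\frac1{\bar M-\rho}-\frac1{\bar M-n_0}=\frac1{\bar M^2}\Big(\frac1{s(\rho)}-\frac1{s(n_0)}\Big).$$
It lies in $[0,1/w]$. It vanishes unless $\tau_N>n_0$, so it is $\mathcal F_{\tau_M}$-measurable. On $\Omega\cap\{\rho>n_0\}$ we have $\bar M-\rho\ge M-N+2k$.

Suppose that $\bar M-n_0\le4\beta^2M/k^2$. Then (A.1) gives $\mathcal E\ge\beta^2f$ on $\Omega$. Using (A.5) and the tail bound from step 3,
$$V(\xi)\ge\frac{2\sigma\beta^2}{\bar M^2}\int\Big(\frac1{s(\rho)}-\frac1{s(n_0)}\Big)dQ-CL^2M^{-3/2}.\tag{A.7}$$

**5. The two bounds combine to give $G$.** Take $n_0=M-\sqrt{uM}$. For almost every $\xi$, the conditions for (A.6) and (A.7) hold eventually. Where (A.7) does not apply, use $V(\xi)\ge0$. All error terms contribute $o(1)$ to $\mathcal L_u$, because $u$ is admissible.

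The two integrals enter $\mathcal L_u$ with weights $A_1=4\sigma^2M^2/u$ and $A_2=2\sigma\beta^2\sqrt u\,M/\bar M^2$. Condition on $\mathcal F_{n_0}$ and apply (A.4). Their weighted sum is at least
$$(2\sigma\beta M/\bar M)^{4/3}\,\gamma\big(s(n_0)(A_1/A_2)^{2/3}\big).$$
For fixed $\xi$, the argument of $\gamma$ is of order $\sqrt{M/u}\to\infty$. Fatou's lemma completes the proof. □

## A.3 The upper bound

We first study a duel between treatments with means $\mu\pm h$, extending the walk $D_n$ to all $n$. A stopping rule is *symmetric* if it is unchanged by $D\mapsto-D$. Put $h_0=3L/\sqrt M$. Integrals over $h$ in this section run over $|h|\le\min(h_0,H)$.

**Lemma 4**

1. *A bounded symmetric stopping rule $\rho$ has regret $2h^2\sum_{n\ge0}P(D_n=0,\rho\le n)$. The identity also holds restricted to any symmetric event determined at time $\rho$.*
2. *For $M/3\le n\le M/2$, the regret of a duel of exactly $n$ rounds, integrated against $2\,dh$, is at most $\sigma^2/n+CL^2M^{-3/2}/\sigma$.*
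3. *For $M/6\le n\le M/2$, $|h|\le\min(h_0,H)$ and $b\ge1$,*
$$P(D_n=y)\le\frac C{\sigma\sqrt M}e^{-c(y-2hn)^2/M},\qquad\int\sup_nP(|D_n|\le b)\,dh\le\frac{Cb}{\sigma M}.$$
4. *If $0\le n-n'\le r$, then $P(|D_{n'}|>b\mid D_n=0)\le2e^{-b^2/(2r)}$.*

**Proof:** Let $h>0$, and let $p_\pm$ be the probabilities of the steps $\pm1$, so that $p_+-p_-=2h$. Reflecting paths gives $P(D_\rho=-y)=(p_-/p_+)^yP(D_\rho=y)$. For $y>0$, the factor $(p_-/p_+)^y$ is also the probability of ever reaching $0$ from $y$.

So the walk visits $0$ at or after $\rho$ with probability $P(D_\rho=0)+2P(D_\rho<0)$. This is twice the probability of a wrong choice. Once at $0$, the walk makes $1/(2h)$ visits on average, and a wrong choice costs $2h$. This proves claim 1, and the argument is the same on a symmetric event.

In the stated range of $h$, the variance of a step is $2(\sigma^2-h^2)\in[\sigma^2,2\sigma^2]$. Its third absolute central moment is at most twice that. The Berry–Esseen theorem gives
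$$P(D_n\le0)\le\Phi(-h\sqrt{2n}/\sigma)+C/(\sigma\sqrt M).$$
Claim 2 follows, since $\int_{\mathbb R}4|h|\,\Phi(-|h|\sqrt{2n}/\sigma)\,dh=\sigma^2/n$.

For claim 3, split the walk into two halves. Berry–Esseen bounds every atom of either half by $C/(\sigma\sqrt M)$. If $D_n=y$, one half deviates from its mean by at least $|y-2hn|/2$. Apply Hoeffding's inequality to that half and the atom bound to the other. The integral bound follows by summing over $y$ if $b\le\sqrt M$, and directly from Hoeffding's inequality if $b>\sqrt M$.

Given $D_n=0$, the steps are exchangeable and sum to zero. Claim 4 is then the bound of Hoeffding (1963) for sampling without replacement. □

**Lemma 5** *We have $R^*\le C_R/M+CL^3M^{-3/2}$ and $\gamma<\infty$. For admissible $u$, there are designs with $\mathcal L_u\to G$.*

**Proof:** We analyze the design of Section 3.3. Note that $M/3\le\bar n\le M/2$.

**1. Screening uses few units.** Outside a negligible event, all screening means are within $L/\sqrt m$ of the truth after every round $m$. We restrict attention to this case.

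Let $g$ be the gap between the best and third best treatments, so that $g\ge\max(2|h|,H)$. Screening lasts at most $36L^2/g^2+1$ rounds. It fails to select a pair only if $g\le CL/\sqrt M$. This has prior probability $O(L^2/M)$, and regret is then $O(L/\sqrt M)$.

A discarded treatment is worse than the best by more than $2L/\sqrt m>2h_0$. So a selected pair contains the best treatment, and it equals $\{i,j\}$ if $|h|\le h_0$.

**2. The first-order terms are optimal.** Outside another negligible event, $D_n$ is less than $L\sqrt n$ from its mean for all $1\le n\le M$. Early stops then choose correctly. If $|h|>h_0$, an early stop occurs within $\lceil L^2/h^2\rceil\le\bar n/2$ rounds.

For $|h|\le h_0$ we apply claim 1 of Lemma 4, conditionally on the pilot and the screening. The terms with $n\ge\bar n$ add up to the regret of a complete duel, which decreases in $\bar n$. By step 1,
$$M-2\bar n\le C\big(\sqrt M+\min(M,L^2/H^2)\big).$$
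This bound depends only on $\xi$, and its $\nu$-integral is $O(L\sqrt M)$. Claim 2 of Lemma 4 now gives
$$R\le\frac{C_R}M+\frac{CL^3}{M^{3/2}}+\iint4h^2\,E\sum_{n<\bar n}\mathbf 1(D_n=0,\ \bar n/2<\rho\le n)\,dh\,d\nu.\tag{A.8}$$
Omitting the outer and inner stops removes the last term. This proves the bound on $R^*$.

Now consider estimation. Suppose screening fails or the duel stops early. Then step 4 has at least $M/3$ units, and their number is independent of the pilot given $\theta$. At most $C(\sqrt M+\min(M,L^2/h^2))$ units have been used, and this bound has prior mean $O(L\sqrt M)$. In the remaining case $|h|\le h_0$, and the top two treatments contribute $O(1/M)$ to the estimation loss. By (A.2) and (A.3),
$$V\le\frac{C_V}M+\frac{CL}{M^{3/2}}+\iint2\,E\Big[\frac{\Psi\,\mathbf 1(\rho>\bar n/2)}{2(\bar n-\rho)}\Big]dh\,d\nu,\tag{A.9}$$
where $\Psi$ is $\Psi_I$ for the set of outsiders.

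**3. The outer checkpoints cost little.** Let $\rho'$ be the time at which the duel would end if only inner stops were used. The integral in (A.8) is at most its value for $\rho'$, plus the contribution of outer stops. By claims 3 and 4 of Lemma 4, outer stops add to $\mathcal L_u$ at most
$$C_\eta\int\sigma^{-1}d\nu\sum_{s=2S,4S,\dots}se^{-\sqrt s/2}\le C_\eta S^{-1/4}.$$
Here $C_\eta$ depends only on $\eta$ and $k$.

In (A.9) we use
$$\frac1{2(\bar n-\rho)}\le\Big[\frac1{2(\bar n-\rho')}-\frac1{2r(S)}\Big]+\sum_{s=S,2S,\dots}\frac{\mathbf 1(\text{the duel reaches checkpoint }s)}{2r(s)},\tag{A.10}$$
where the sum is over $s$ with $r(s)<\bar n/2$. The earliest checkpoint has $r(s)\ge cM$, so it adds $O(LM^{-3/2})$ to $V$. Reaching any later checkpoint $s$ requires $|D|\le(2s)^{3/4}\sqrt{u/\eta}$ at checkpoint $2s$. By claim 3 of Lemma 4 and (A.2), these terms add at most $C_\eta\sum_ss^{-1/4}\le C_\eta S^{-1/4}$ to $\mathcal L_u$.

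**4. The inner checkpoints reproduce the stopping problem.** Fix $\xi$ and $x=h\sqrt M$. Then $\bar n/M\to1/2$. In probability, $\hat\sigma\to\sigma$ and $\hat a\to a$, the point of $[\eta,1/\eta]$ closest to $a^*=(\beta^2/(2\sigma))^{2/3}$. By (A.2), $\Psi\to\beta^2$ in mean. The walk is independent of these quantities, so we condition on them.

Let $n_S$ be the round of checkpoint $S$. The law of a step converges to a fixed aperiodic law on $\{-1,0,1\}$. The local limit theorem gives
$$\sqrt M\,P(D_{n_S}=y)\to\varphi_{\sigma^2}(x)\quad\text{uniformly for }|y|=O(\sqrt u).\tag{A.11}$$
Measure later time in units of $au/2$ rounds and space in units of $\sigma\sqrt{au}$. The increments after $n_S$ then converge to standard Brownian motion. The drift vanishes because $u=o(M)$.

The bracket in (A.10) is zero unless the rescaled $D_{n_S}$ lies in a bounded set. Summing over starting points with (A.11), its expectation is
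$$\frac{\varphi_{\sigma^2}(x)}{\sqrt M}\cdot\frac\sigma{\sqrt{au}}\,(\Gamma_V+o(1)).$$

For regret, run a Brownian motion backward from $0$ at remaining time $s<S$. Let $p(s)$ be the probability that it lies outside the continuation set at some grid point above $s$. The integral formula for $\ell$ and time reversal give $\Gamma_R=\frac12\int_0^Sp(s)\,ds$.

Take a round $n$ whose rescaled remaining time tends to a value $s$ off the grid. Condition on the steps between $n_S$ and $n$. The event $D_n=0$ then fixes $D_{n_S}$ and the path in between. By (A.11) and bounded convergence, $\sqrt M\,P(D_n=0,\rho'\le n)\to\varphi_{\sigma^2}(x)p(s)$. Hence
$$\sum_{n<\bar n}P(D_n=0,\rho'\le n)=\frac{\varphi_{\sigma^2}(x)}{\sqrt M}\cdot au\,(\Gamma_R+o(1)).$$

By claim 3 of Lemma 4, the corresponding integrands of $\mathcal L_u$, with respect to $dx\,d\nu$, are dominated by a constant times $(1+x^2)e^{-cx^2}/\sigma$. Dominated convergence gives
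$$\limsup\mathcal L_u\le\int\Big(4\sigma^2a\,\Gamma_R+\frac{2\sigma\beta^2}{\sqrt a}\,\Gamma_V\Big)d\nu+C_\eta S^{-1/4}.\tag{A.12}$$

**5. The constants can be tuned to give $G$.** The right side of (A.12) is finite, so Lemma 3 implies $\gamma<\infty$. At $a=a^*$, both coefficients in the integrand equal $(2\sigma\beta)^{4/3}$. Since $a$ lies between $a^*$ and $1$, they are bounded uniformly in $\eta$, and they converge to this value as $\eta\to0$.

Choose $\eta$ small, then $S$ large, and then a grid rule with $\Gamma_R+\Gamma_V$ close to $\gamma(S)\le\gamma$. The right side of (A.12) then exceeds $G$ by as little as we wish. A diagonal sequence and Lemma 3 complete the proof. □

## A.4 Proofs of the propositions

**Proof of Proposition 1:** Lemmas 3 and 5 give the claim for $R^*$. Lemma 1 gives $V^*\ge C_V/(M+2k)$. The pilot followed directly by step 4 gives the matching bound, by (A.3).

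For claim 2, label the treatments so that $\theta_1>\theta_2>\theta_3$ are the three best. For $d=2$, taking $y=\theta_2$ shows that (2.1) is at most $(\theta_1-\theta_2)^2/(2\sigma_2^2)$. For $d=3$, Pinsker's inequality and $\bar q_3\le1/2$ show that it is at least $\bar q_3(\theta_1-\theta_3)^2$. The two values are equal. Lemma 1 and Fatou's lemma give
$$\liminf MV\ge E\Big[\frac{\sigma_3^2}{\bar q_3}\Big]\ge E\Big[\frac{2\sigma_2^2\sigma_3^2(\theta_1-\theta_3)^2}{(\theta_1-\theta_2)^2}\Big]=\infty.\qquad\square$$

**Proof of Proposition 2:** For admissible $u$, put
$$U_R=M^2(R-R^*)/u,\qquad U_V=\sqrt u\,M(V-V^*).$$
Both are nonnegative. By Proposition 1, $\mathcal L_u=U_R+U_V+o(1)$.

Take $u=3C_RM\varepsilon/G$. If $\varepsilon_R\le\varepsilon$, then $U_R\le G/3+o(1)$. Lemma 3 gives $U_V\ge2G/3-o(1)$, which is the claimed lower bound on $\varepsilon_V$.

Conversely, fix $\lambda\in(0,1)$. Take $u=3\lambda C_RM\varepsilon/G$ and the designs of Lemma 5. Any limit point of $(U_R,U_V)$ satisfies $U_R+U_V=G$. Lemma 3 at the scale $yu$ shows that it also satisfies $U_R/y+\sqrt y\,U_V\ge G$ for every $y>0$. This expression is thus minimized at $y=1$, which forces $(U_R,U_V)=(G/3,2G/3)$.

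Hence $\varepsilon_R/\varepsilon\to\lambda$ and $\sqrt{M\varepsilon}\,\varepsilon_V\to K/\sqrt\lambda$. Now let $\lambda\to1$. The last claim follows by taking $\varepsilon$ proportional to $M^{-1/3}$. □

**Proof of Proposition 3:** Put $\kappa=M^{-1/2}\varepsilon^{-b_T}$. Define $r_1=M/\varepsilon$ and $r_{t+1}=\sqrt{r_t}/\kappa$. Solving the recursion gives
$$r_t=M\varepsilon^{\,1-(2^{T+1-t}-2)/(2^{T-1}-1)}.$$
This sequence decreases, with $r_2=o(M)$ and $r_T=M\varepsilon$. In steps 1–3, fix a $T$-wave design with $\varepsilon_R\le\varepsilon$ and use the notation of Section A.2.

**1. In a close race, the outsiders usually receive few units.** Consider $\xi$ with $\mu\in[1/2,3/4]$ and all outsiders' means in $[1/8,1/4]$. Apply Markov's inequality using (A.6) and Proposition 1. For every pair $i<j$, there is a set of such $\xi$, of measure at least $c$, on which
$$\int\ell(\hat z_\rho,s(\rho))\,dQ\le C_1\varepsilon/M\quad\text{for every choice of }n_0.$$
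Fix $\xi$ in this set.

Let $\Delta=AM\varepsilon$ for a large constant $A$, so that $w=o(\Delta)$. Take $n_0=M-\Delta+w$, and write $s_0=s(n_0)\ge A\varepsilon/(2M)$. For $0\le t<T$, let $F_t$ be the event that the outsiders receive at most $\Delta$ units in waves $1,\dots,t+1$. It is determined at the end of wave $t$. On $F_t^c\cap\Omega$ we have $\tau_N\le n_0$, and hence $\rho=n_0$.

Suppose that $M-M_t\ge4\Delta$. Put $n_1=\max(M_t,M/2)+w$ and $s_1=s(n_1)$. Then $s_1\ge2s_0$, and $s_1$ is of order $(M-M_t)/M^2$. Let $B=\{|\hat z_{n_1}|\le\sqrt{s_1}\}$, so that $Q(B)=2\sqrt{s_1}$. Drifts $|z|>z_0$ contribute negligibly to $Q(B)$. So (A.5) gives $Q(B\setminus\Omega)=O(L^4/M)=o(\sqrt{s_0})$.

Let $\Omega_t\supseteq\Omega$ be the event that wave $t$ is complete by Brownian time $n_1$. Then $F_t^c\cap\Omega_t\cap B\in\mathcal F_{n_1}$. On $B$, the conditional density of $\hat z_{n_0}$ is at least $c/\sqrt{s_1}$ on $[-\sqrt{s_0},\sqrt{s_0}]$, where $\ell(\cdot,s_0)\ge c\sqrt{s_0}$. Since $\ell(\cdot,s_0)\le\sqrt{s_0}$ everywhere,
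$$\frac{cs_0}{\sqrt{s_1}}\,Q(F_t^c\cap\Omega_t\cap B)\le\frac{C_1\varepsilon}M+\sqrt{s_0}\,Q(B\setminus\Omega).$$
For large $A$ it follows that
$$Q(F_t\cap\Omega_t\cap B)\ge0.9\,Q(B).\tag{A.13}$$

**2. The first wave is small, and the events $F_t$ have substantial prior mass.** The event $F_0$ depends only on the randomization device. By (A.13), it has probability at least $0.9$ for each pair. So it holds simultaneously for $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$ with positive probability. Each treatment is outside at least one of these pairs, and hence $M_1\le3\Delta$.

Let $\pi_t=\int_{|h|<H}P(F_t\mid\xi,h)\,dh$. By (A.13) and (A.5),
$$M\pi_t\ge c\sqrt{M-M_t}\quad\text{whenever }M-M_t\ge4\Delta.\tag{A.14}$$

For $t=1$ we can say more. On $\mathcal F_{n_1}$, the density of $Q$ with respect to $Q_0$ is $\sqrt{2\pi/n_1}\exp(n_1\hat z_{n_1}^2/2)$. On $B$ this is at most $C/\sqrt M$, so (A.13) gives $P_0(F_1)\ge c$.

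The event $F_1$ depends on at most $3\Delta$ outcomes from the pair. Their likelihood ratio has variance at most $(1+z^2)^{3\Delta}-1$. Hence $P_z(F_1)\ge c/2$ when $|z|\sqrt\Delta$ is below a small constant, and
$$M\pi_1\ge c\sqrt{r_1}.\tag{A.15}$$

**3. The remaining sample cannot shrink quickly.** Put $\Delta_t=\Delta+M-M_t$. On $F_t$, the outsiders receive at most $\Delta_{t+1}$ units in total. By (A.1), either $\Delta_{t+1}\ge cM$, or $\mathcal E\ge c/\Delta_{t+1}$ on $F_t$.

Suppose that $ME[\mathcal E]=o(\kappa)$ along a sequence of designs. Integrating (A.15) over $\xi$ gives
$$\Delta_2\ge c\min\Big(M,\ \frac{\sqrt{r_1}}{ME[\mathcal E]}\Big),$$
so $\Delta_2/r_2\to\infty$. If $\Delta_t/r_t\to\infty$ for some $2\le t<T$, then eventually $M-M_t\ge\max(4\Delta,r_t)$. The same argument with (A.14) gives $\Delta_{t+1}/r_{t+1}\to\infty$. By induction $\Delta_T/r_T\to\infty$, whereas $\Delta_T/r_T=A$.

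Thus $ME[\mathcal E]\ge c\kappa$. Since $\kappa\sqrt M\to\infty$, Lemma 1 and Proposition 1 give claim 1. The choice $\varepsilon=M^{-\alpha_T}$ makes $\kappa=\varepsilon$ and gives the lower bound in claim 2.

**4. A $T$-wave design attains the rate.** Keep $\varepsilon=\kappa=M^{-\alpha_T}$. Wave 1 consists of the pilot and $m=\lceil M\varepsilon\rceil$ screening units per treatment. Retain the treatments whose screening mean is within $4L/\sqrt m$ of the highest.

Outside a negligible event, this retains all treatments within $2L/\sqrt m$ of the best, and none that is more than $6L/\sqrt m$ below it. So more than one is retained with prior probability $O(L/\sqrt m)$. This is $o(\varepsilon)$, because $\alpha_T<1/3$. There are three cases.

*One treatment is retained.* Choose it, and divide the remaining units among all treatments in proportion to $\hat\sigma_d$. Regret is negligible. The contribution to $MV$ is at most $C_V+O(\varepsilon)$.

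*Three or more are retained.* Divide the remaining units equally among all treatments, and choose the highest new sample mean. The contribution to $MV$ is $o(\varepsilon)$. A treatment with gap $y$ is chosen with probability at most $e^{-cMy^2}$, and some third treatment lies within $6L/\sqrt m$ of the best. Integrating over the prior, the contribution to $MR$ is $O(L/\sqrt m)=o(\varepsilon)$.

*Two are retained.* Run a duel with $\bar n=\lfloor(M-M_1)/2\rfloor$. For $2\le t<T$, wave $t$ ends when $\lceil r_t\rceil$ rounds remain, and the duel stops there if $|D|>L\sqrt{r_t}$. These wave sizes are deterministic, and we use them in the other two cases as well. In the last wave, the duel stops when $\lceil r_T\rceil$ rounds remain, whatever the outcomes. All units not used in the duel are divided equally among the treatments.

If the two means differ by more than $2h_0$, regret is negligible by Hoeffding's inequality. Otherwise the pair is $\{i,j\}$. By claims 1 and 4 of Lemma 4, regret is then at most that of a duel of $\bar n-\lceil r_T\rceil$ rounds, plus a negligible term. By claim 2, the contribution to $MR$ is at most $C_R+O(\varepsilon)$.

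A stop with $\lceil r_t\rceil$ rounds left gives estimation loss at most $C/r_t$. For $t=2$, its prior probability is $O(L/\sqrt m)=O(L\sqrt{r_1}/M)$. For $t>2$, it requires $|D|\le L\sqrt{r_{t-1}}$ at the end of wave $t-1$. For any fixed pair, the two success counts after $n$ rounds are independent and uniform on $\{0,\dots,n\}$ under the prior. Summing over pairs, this event has probability $O(L\sqrt{r_{t-1}}/M)$. The contribution to $MV$ is therefore at most
$$CL\sum_{t=2}^T\frac{\sqrt{r_{t-1}}}{r_t}=O(L\kappa).$$

Adding the three cases and using Proposition 1 gives $\varepsilon_R=O(\varepsilon)$ and $\varepsilon_V=O(\varepsilon\log M)$. □
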